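\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.0cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}

\title{Trading Memory for Backlog in Markov Decision Processing Networks with Unknown Service Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WARP policy of Bhambay, Vasantam and Walton controls a Markov Decision Processing Network (MDPN) without knowing the arrival rates, but it needs the transition law of the service process. We determine the worst-case cost of doing without that law.

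Fix $R\ge2$ queues, $K\ge 2$ actions and a bound on arrivals and service per slot. Consider networks with $n$ server states and mixing parameter polynomial in $n$, in which every arrival rate and the spare capacity are at least $\epsilon$, where $\epsilon\le 1/(4Rn)$ is inverse polynomial. The scheduler has $S\le K^n$ memory states and may withhold service from any queue. We prove that the smallest achievable worst-case mean backlog is $(K^n/S)^{1/(R-1)}$, up to factors polynomial in $n$. The lower bound holds even when the arrival law and the one-step service law are known. For the family of networks that proves it, we also find the exact exponent at fixed load.

The upper bound comes from a policy that stores a guess at the right control rule in the queue lengths themselves. The exponent shows that $R$ queues can store this information, but only as much as $R-1$ counters of the same size.
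\end{abstract}

\section{Introduction}
We study how much a scheduler must know, or remember, about a decision-dependent service process. \citet{BVW} introduced Markov Decision Processing Networks (MDPNs), in which queues are served by a controlled Markov chain. They showed that MaxWeight can be unstable there, and proposed the Weighted Average Reward Policy (WARP). WARP has no use for the arrival rates. It does solve a Markov decision problem built from the transition law of the servers. We ask whether this second input can also be dropped.

To see the difficulty, consider a machine that must be prepared before each job. Operating conditions change at random, and under each condition only one setting of the machine succeeds. An entanglement source that must be tuned to its current environment is a stylized example. Preparation serves no request, so all settings have the same weight under MaxWeight. A scheduler with a large memory can learn the table of correct settings. A scheduler with a small memory has only one other place to keep the table, which is the vector of queue lengths.

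In this article we show that the queue lengths can be used in this way, and we find how long the queues must then be.

\subsection{Queue Lengths as Memory}
We begin with an informal account. Definitions are in Section~\ref{sec:model}.

\subsubsection{The Tradeoff.}
Suppose there are $R\ge2$ queues, all with traffic, $n$ server states and $K$ actions. Writing down a deterministic control rule takes $n\log_2K$ bits. Suppose the scheduler has fewer bits than this, and can withhold service. Under the mixing and slack conditions of Theorem~\ref{thm:minimax}, with parameters polynomial in $n$, the optimal worst-case backlog satisfies
\[
(\text{bits of memory})+(R-1)\log_2(\text{backlog})=n\log_2K\pm O(\log n).
\]

\subsubsection{Why One Queue Is Lost.}
There are about $L^R$ queue vectors of size $L$, so counting suggests a coefficient of $R$. However, noise takes the queues to high levels, and to come back they must cross every level of total backlog below. A level can be crossed cheaply only at a point where the scheduler acts correctly. Thus every level must contain a suitable control rule for every possible network, and level $L$ has only about $L^{R-1}$ points.

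\subsubsection{A Policy That Meets the Bound.}
We reserve a narrow lane in queue space for each candidate control rule. A rule that serves every queue fast enough can steer the queue vector along its lane, by withholding service. A rule that is too slow loses control, and the vector drifts into the next lane. The main task is to exclude traps, in which several wrong or borderline rules pass the vector among themselves for a very long time.

\subsection{Contributions}
\begin{enumerate}
\item We give a family of MDPNs that differ only in their server transitions, and prove a backlog lower bound for every scheduler with $S$ memory states (Theorem~\ref{thm:lower}). For $S=1$ it covers every Markovian rule that uses only the information available to MaxWeight.
\item For $R\ge2$, we merge any list of $M$ request-agnostic policies into one policy with $S$ memory states (Theorem~\ref{thm:upper}). Its backlog is $O(\lceil(M/S)^{1/(R-1)}\rceil\log (2M))$ on every network that some member of the list stabilizes with a given slack, subject to given bounds on the mixing parameter and the smallest arrival rate. Other members may be unstable or exactly critical.
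\item We deduce the tradeoff above (Theorem~\ref{thm:minimax}). For the family in the first item, at fixed load, $K^n$ is replaced by the exponential of an explicit relative entropy (Theorem~\ref{thm:load}).
\end{enumerate}
Our policy is designed for a given slack and mixing bound. We do not claim that it is throughput optimal. Its purpose is to show that the lower bound is the correct one.

\subsection{Literature Review}

\subsubsection{Decision-Dependent Service.}
The model and the notion of a request-agnostic policy come from \citet{BVW}. An earlier policy that solves a queue-weighted Markov decision problem in each frame is that of \citet{CLM}. \citet{Srikant} avoids the cost of solving this problem in a quantum switch by settling for a fraction of the capacity region. These works take the service dynamics as known.

\subsubsection{Scheduling with Unknown Parameters.}
Learning methods keep estimates of the missing parameters; see \citet{LXM}, \citet{YSY} and the survey of \citet{WX}. The robust policy of \citet{PWZ} keeps an allocation vector. Rules that use only the queue state work under structural conditions \citep{BT,XJ}. On the negative side, \citet{UZ} report that essentially every switching-curve rule is unstable for some stabilizable X-model.

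\subsubsection{Limited Memory.}
The closest works in spirit are \citet{XZ}, where queue lengths are seen through a noisy channel, and \citet{GTZ}, where a dispatcher does not know the server speeds. Both relate memory to the size of the stability region. Here the queues are fully observed and we relate memory to backlog. Finite-memory learning goes back at least to \citet{HC}. We know of no earlier matching bounds on the use of queue lengths as memory.

\subsubsection{Borrowed Ideas.}
Trying controllers from a list as the state grows is a classical device in adaptive control \citep{Martensson,FB}, where the position in the list is stored by the controller. Storing information in the environment is known in reinforcement learning \citep{PMK}. Our treatment of critical drifts adapts the antichain argument of \citet{Erdos}. We also use the fact that constrained Markov decision problems need few randomizations \citep{Ross}, the perturbation identity of \citet{Schweitzer}, and the random covering argument of rate-distortion theory \citep{CT}.

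\subsection{Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:policy} presents the counterexample and then the policy. Section~\ref{sec:main} states the upper bound and derives the two tight results. The lower bound is proved in Appendix~\ref{app:lower} and the upper bound in Appendix~\ref{app:upper}.

\section{Model Description}\label{sec:model}

\subsection{Basic Notation}
We write $[N]=\{1,\dots,N\}$ and $[x]_+=\max(x,0)$. The all-ones vector is $\bm1$, and vector inequalities are componentwise. Logarithms are natural unless a base is shown.

\subsection{Network Model}
There are $R$ request queues with lengths $\bm Q(t)\in\Z_+^R$. The server state $Z(t)$ lies in a set $\mathcal Z$ of size $n$, and the action set $\mathcal A$ has size $K$. In slot $t$ the scheduler picks an action $a(t)$ and a set $G(t)\subseteq[R]$ of admitted classes. The next server state and the schedule $(Z(t+1),\bm\sigma(t))$ are drawn from a kernel $P(\cdot\mid Z(t),a(t))$, and
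\begin{equation}\label{eq:dyn}
Q_r(t+1)=\big[Q_r(t)-\sigma_r(t)\mathbf 1\{r\in G(t)\}\big]_++A_r(t).
\end{equation}
The arrival vectors $\bm A(t)$ are i.i.d.\ with mean $\bm\lambda$, and $\bm A(t)$ is independent of the past and of the other draws in slot $t$. Its components may be dependent. Each $A_r(t)$ and $\sigma_r(t)$ lies in $\{0,\dots,B\}$. A \emph{network} $\N$ is a kernel together with an arrival law.

\begin{assumption}\label{ass:withhold}
As in \eqref{eq:dyn}, service can be withheld from any class without changing the transition of the server.
\end{assumption}
This is the concrete form in which we use the monotonicity assumption of \citet{BVW}. In their model the server moves in the same way whether or not a request is waiting, so withholding amounts to treating a queue as empty. Assumption~\ref{ass:withhold} is in force throughout.

\subsection{Policies}
A \emph{policy with $S$ memory states} has a register $\omega(t)\in[S]$. It draws $(a(t),G(t))$ from a law that depends only on $(\bm Q(t),Z(t),\omega(t))$. It draws $\omega(t+1)$ from a law that depends only on these variables and on $a(t),G(t),\bm\sigma(t),\bm A(t)$. Thus $(\bm Q,Z,\omega)$ is a time-homogeneous Markov chain, and $S=1$ gives the Markovian policies. The \emph{backlog} of a policy $\phi$ is
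\[
J(\phi,\N)=\sup_{\text{initial states}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|\bm Q(t)\|_1 .
\]
If $J$ is finite then, from every state, the chain enters a positive recurrent class almost surely.

A \emph{request-agnostic} policy $\pi$ draws the action from $\pi(\cdot\mid Z(t))$. Let $P_\pi$ be the resulting transition matrix on $\mathcal Z$.

\begin{definition}
A network is \emph{$H$-mixing} if each request-agnostic $\pi$ has a stationary distribution $\mu^\pi$ with
\[
\Big\|\sum_{t<T}\big(P_\pi^t(z,\cdot)-\mu^\pi\big)\Big\|_1\le H\qquad\text{for all }z\text{ and }T.
\]
We then write $s^\pi_r=\sum_{z,a}\mu^\pi(z)\pi(a\mid z)\E[\sigma_r\mid z,a]$. The network has \emph{slack $\epsilon$ under $\pi$} if
\[
\epsilon\bm1\le\bm\lambda\le\bm s^\pi-\epsilon\bm1 .
\]
\end{definition}
Every unichain network is $H$-mixing for some $H$. The lower bound on $\bm\lambda$ matters, because a queue without traffic cannot be used as a register.

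Averaging the sums in the definition over $T$ and passing to a limit gives a matrix $\Delta_\pi$ with
\begin{equation}\label{eq:dev}
(\mathrm{Id}-P_\pi)\Delta_\pi=\mathrm{Id}-\bm1\mu^\pi,\qquad \max_z\|\Delta_\pi(z,\cdot)\|_1\le H .
\end{equation}

\section{Scheduling without the Service Dynamics}\label{sec:policy}

\subsection{A Counter Example: Small Memory Forces Large Backlog}
Let $\mathcal Z=[m]\cup\{\star\}$ and $\mathcal A=[K]$ with $K\ge2$. We call the states in $[m]$ \emph{contexts} and $\star$ the \emph{ready} state. For $\theta\in[K]^m$ and $\rho\in(0,1)$, define the network $\N_{\theta,\rho}$ as follows.
\begin{itemize}
\item In context $i$ nothing is served. Action $\theta_i$ leads to $\star$. Any other action leads to a uniformly random context.
\item In state $\star$, under any action, one unit of service is offered to a uniformly random class. The server moves to an independent uniformly random context.
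\item In each slot, with probability $\lambda=\rho/(1+\rho)$, one request arrives to a uniformly random class.
\end{itemize}
A request-agnostic policy that picks the correct action with average probability $\alpha$ has
\begin{equation}\label{eq:rate}
s^\pi_r=\frac{\alpha}{R(1+\alpha)} .
\end{equation}
So $\rho$ is the fraction of correct choices needed to keep up with the arrivals. These networks are $4$-mixing. Indeed, for $t\ge1$ the law of $Z(t)$ is a mixture of $\star$ and the uniform context, and $\Prob(Z(t)=\star)-\mu^\pi(\star)=d(-\alpha)^{t-1}$ for some $|d|\le1$. The terms with $t\ge1$ contribute at most $2$ in total, and so does the term $t=0$.

The arrival law and the law of $\bm\sigma$ given $(z,a)$ do not depend on $\theta$. A scheduler that knows $\theta$ simply plays $\theta_i$ in context $i$, and its backlog is finite and independent of $m$. Put
\[
I(\rho)=\rho\log(K\rho)+(1-\rho)\log\frac{1-\rho}{1-1/K}.
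\]

\begin{theorem}\label{thm:lower}
Let $1/K<\rho'<\rho<1$ and
\[
\zeta=\frac{\log(\rho/\rho')}{\log(\rho/\rho')+2\log(1/\rho)} .
\]
Let $\phi$ be any policy with $S$ memory states.
\begin{enumerate}
\item[(a)] If $R\ge2$, there is a $\theta$ with
$\displaystyle J(\phi,\N_{\theta,\rho})\ge\frac{\lambda}{24}\Big(\frac{\zeta\,e^{mI(\rho')}}{S}\Big)^{1/(R-1)}$.
\item[(b)] If $R=1$ and $2S\le\zeta e^{mI(\rho')}$, there is a $\theta$ for which the chain has no stationary distribution.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\subsection{Steering, Searching and Testing}
We now describe the ideas behind the matching policy. Let $\pi_1,\dots,\pi_M$ be request-agnostic policies, one of which has slack.

\emph{Steering.} Under a policy with slack, a queue falls when it is admitted and rises when it is not. Admitting it only above a threshold holds it near that threshold. The queue vector can therefore follow a lane of logarithmic width.

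\emph{Searching.} Outside the lanes no class is admitted, so the queue vector travels in the direction $\bm\lambda$. Each lane is shaped like the letter $\Gamma$. Its top is a wide slab lying across this direction of travel, and its stem is a thin column leading back down. The slabs are stacked, so a rule that cannot hold the vector hands it on to the next rule. This arrangement is repeated at geometrically increasing scales, called stages. The columns of each stage deposit the vector beneath the slabs of the previous stage. In the lowest stage the columns stand on an $(R-1)$-dimensional grid and end in small cells, called homes, where the vector spends almost all its time.

\emph{Testing.} A rule whose service rate nearly equals the arrival rate might travel part of a lane and then drop out. To control this we discard a little service at random, and discard more in the earlier parts of a lane. A rule that passes the earlier parts then has real slack in the later ones.

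\subsection{The Lane Policy}\label{sec:lane}
The inputs are $R\ge2$, $B$, $H\ge1$, $\epsilon\in(0,1]$, $S$ and the list $\pi_1,\dots,\pi_M$. With $C_0$ a large absolute constant, set
\[
\eta=\frac{\epsilon}{8B},\qquad \gamma=\frac{\eta\epsilon}{16},\qquad \kappa=\Big\lceil\frac B\gamma\Big\rceil,\qquad \Lambda=100\kappa M,\qquad g=\big\lceil (M/S)^{1/(R-1)}\big\rceil,
\]
\[
\Gamma=\frac{2MRBH}{\epsilon},\qquad w_0=B\Big\lceil C_0\frac{B^2H^2}{\gamma^2}\log\Gamma\Big\rceil,\qquad w_j=\Lambda^{4j}w_0 .
\]

\subsubsection{Lanes.}
There is one lane $(j,k)$ for each stage $j\ge0$ and each $k\in[M]$. The \emph{axis class} of stage $j$ is class $1$ if $j$ is even and class $2$ if $j$ is odd. The other $R-1$ classes are \emph{side classes}. When the stage is understood, we write $w=w_j$, write $y$ for the length of the axis queue (the \emph{height}), and write $x_r$ for the lengths of the side queues. Put
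\[
f_k=k\Lambda^6w,\qquad F_k=k\Lambda^7w .
\]
Each lane has an \emph{address} $\bm\xi_k\in\Z_+^{R-1}$ and a \emph{base} $b_k$. For $j\ge1$,
\[
\bm\xi_k=20(M+1-k)w\bm1,\qquad b_k=(M+1-k)\Lambda w .
\]
For $j=0$ we take $b_k=w$, and assign to the lanes distinct pairs $(\bm\xi_k,\mathrm{tag}_k)\in(20w[g]^{R-1})\times[S]$, in non-increasing order of $\|\bm\xi_k\|_1$. This is possible because $g^{R-1}S\ge M$.

Write $X_r=x_r-\xi_{k,r}$. Lane $(j,k)$ is the union of the following sets, where conditions on $X_r$ and $x_r$ apply to all side classes.
\begin{align*}
\text{Slab:}&\quad X_r\ge-w,\quad x_r<F_k,\quad f_k-w\le y<f_k+2w.\\
\text{Column:}&\quad -w\le X_r<8w,\quad b_k-w\le y<f_k-w.\\
\text{Home (only if $j=0$):}&\quad -w\le X_r<11w,\quad \max_rX_r\ge8w,\quad y<b_k+7w.
\end{align*}
The slab and column together form the \emph{body}. Lane $(0,k)$ is present only when $\omega=\mathrm{tag}_k$. The other lanes are always present. A state that lies in no present lane is \emph{free}.

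\subsubsection{Memory and Actions.}
The register is set to $\mathrm{tag}_k$ whenever, in the coordinates of stage $0$,
\begin{equation}\label{eq:write}
40Mw_0\le x_r<F_k\ \text{ for all }r,\qquad f_k-5w_0\le y<f_k-3w_0 .
\end{equation}
Otherwise it is unchanged. The \emph{halo} of lane $(j,k)$ is the set of points within sup-norm distance $w_j$ of it. In the halo of a present lane $(j,k)$ the action is drawn from $\pi_k$. Elsewhere it is drawn from $\pi_1$. Appendix~\ref{app:geometry} checks that these halos are disjoint.

\subsubsection{Admission.}
In each slot the scheduler tosses three independent coins, each of which succeeds with probability $1-\eta$. A class is either \emph{closed} or \emph{open at level} $\ell\in\{1,2,3\}$. A closed class is not admitted. A class open at level $\ell$ is admitted if the first $\ell$ coins succeed. In free states all classes are closed.

In the body of lane $(j,k)$:
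\begin{itemize}
\item Side class $r$ is closed if $X_r<0$ or $y<b_k+4w$. Otherwise its level is $1$, $2$ or $3$ according as $X_r$ lies in $[0,2w)$, $[2w,6w)$ or $[6w,\infty)$.
\item The axis class is closed if $y<b_k$. It is also closed if $f_k-w\le y<f_k$ and $\max_rX_r\ge4w$. Otherwise its level is $1$, $2$ or $3$ according as $y$ lies in $[b_k,b_k+2w)$, $[b_k+2w,f_k-3w)$ or $[f_k-3w,\infty)$.
\end{itemize}
In a home, side class $r$ is open at level $2$ if $X_r\ge9w$, and the axis class is open at level $2$ if $y\ge b_k$. Otherwise they are closed.

\section{The Optimal Tradeoff}\label{sec:main}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $R\ge2$ and let $\phi$ be the lane policy with inputs as in Section~\ref{sec:lane}. For every $H$-mixing network $\N$ that has slack $\epsilon$ under at least one of $\pi_1,\dots,\pi_M$,
\[
J(\phi,\N)\le C\,\frac{RB^5H^2}{\epsilon^4}\,\Big\lceil\Big(\frac MS\Big)^{1/(R-1)}\Big\rceil\log\frac{2MRBH}{\epsilon}.
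\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, has four steps. Lemma~\ref{lem:regular} isolates an event of high probability on which the argument is deterministic. Lemmas~\ref{lem:sojourn} and~\ref{lem:outcome} describe what can happen in a single lane. Propositions~\ref{prop:confine} and~\ref{prop:progress} show that the queue vector cannot get past the lane of a policy with slack, and that it cannot circulate among the other lanes. Finally these facts are combined across stages.

\subsection{All Networks of a Given Size}
Fix $R,K\ge2$ and $B\ge1$. Let $\mathfrak N(n,H,\epsilon)$ be the set of $H$-mixing networks on $n$ server states that have slack $\epsilon$ under some request-agnostic policy. Define
\[
V(n,H,\epsilon,S)=\inf_\phi\ \sup_{\N\in\mathfrak N(n,H,\epsilon)}J(\phi,\N),
\]
where $\phi$ ranges over policies with $S$ memory states.

\begin{theorem}\label{thm:minimax}
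There are $c,C>0$, depending only on $R,K,B$, such that for $n\ge6$, $H\ge4$, $0<\epsilon\le1/(4Rn)$ and $1\le S\le K^n$,
\[
\frac{c}{n^2}\Big(\frac{K^n}{S}\Big)^{1/(R-1)}\le V(n,H,\epsilon,S)\le \frac{Cn^3H^5}{\epsilon^7}\Big(\frac{K^n}{S}\Big)^{1/(R-1)} .
\]
The upper bound holds for all $\epsilon\in(0,1]$.
\end{theorem}

For comparison, if the network is known, Theorem~\ref{thm:upper} with $M=1$ gives a backlog polynomial in $H/\epsilon$ and independent of $n$.

\begin{proof}
\emph{Lower bound.} Apply Theorem~\ref{thm:lower} with $m=n-1$, $\rho=1-1/m$ and $\rho'=1-2/m$. Here $\lambda=(m-1)/(2m-1)$. By \eqref{eq:rate}, playing $\theta$ gives slack $1/(2R(2m-1))\ge\epsilon$, so $\N_{\theta,\rho}\in\mathfrak N(n,H,\epsilon)$. Since $\rho/\rho'\ge1/\rho$, we have $\zeta\ge1/3$. Also
\[
e^{mI(\rho')}\ge K^{m-2}(1-2/m)^{m-2}(2/m)^2\ge4e^{-2}K^{m-2}m^{-2}.
\]

\emph{Upper bound.} We construct one list that serves the whole class. Let $\N$ have slack $\epsilon$ under $\pi$. Consider the polytope of stationary state-action distributions with service rates $\bm s^\pi$, and take a vertex. Suppose it charges $n'$ states. On its support, the balance equations have rank at most $n'-1$, and there are $R+1$ further equations. So it charges at most $n'+R$ state-action pairs. Choose arbitrary actions in the uncharged states. Stationary distributions are unique, so we obtain a policy $\pi'$ with rates $\bm s^\pi$ that uses one base action in each state and at most $R$ extra state-action pairs.

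Let $N=\lceil4RB(H+1)/\epsilon\rceil$. Round the probabilities of the extra pairs down to multiples of $1/N$ and give the remainder to the base actions. The resulting policy $\pi''$ is within $2R/N$ of $\pi'$ in $\ell_1$ at every state. By \eqref{eq:dev},
\[
\mu^{\pi''}-\mu^{\pi'}=\mu^{\pi''}(P_{\pi''}-P_{\pi'})\Delta_{\pi'} .
\]
Hence each service rate changes by at most $2RB(H+1)/N\le\epsilon/2$.

The number of policies of the form $\pi''$ is $M\le K^n(nK(N+1))^R$. Apply Theorem~\ref{thm:upper} to this list with slack $\epsilon/2$. As $R/(R-1)\le2$, the ceiling there is $O((nH/\epsilon)^2(K^n/S)^{1/(R-1)})$. The logarithm is $O(nH/\epsilon)$.
\end{proof}

\subsection{The Exact Exponent at Fixed Load}
The large backlog is not an effect of heavy traffic. For the networks $\N_{\theta,\rho}$ with $\rho<1/K$, uniform guessing has slack by \eqref{eq:rate}. Above this threshold the following holds.

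\begin{theorem}\label{thm:load}
Fix $R,K\ge2$ and $\rho\in(1/K,1)$. As $m\to\infty$, uniformly over $1\le S\le e^{mI(\rho)}$,
\[
\log\ \inf_\phi\max_{\theta\in[K]^m}J(\phi,\N_{\theta,\rho})=\frac{mI(\rho)-\log S}{R-1}+O(\log m),
\]
where $\phi$ ranges over policies with $S$ memory states.
\end{theorem}

\begin{proof}
For the lower bound take $\rho'=\rho-1/m$ in Theorem~\ref{thm:lower}. Then $1/\zeta=O(m)$ and $mI(\rho')=mI(\rho)+O(1)$.

For the upper bound let $k_0=\lceil\rho m\rceil+1$. A uniformly random word in $[K]^m$ agrees with a given $\theta$ in exactly $k_0$ places with probability
\[
p\ge(m+1)^{-1}e^{-mI(k_0/m)} .
\]
Draw $M=\lceil(m\log K+1)/p\rceil$ independent words. Since $K^me^{-pM}<1$, for some outcome every $\theta$ agrees with one of the words in $k_0$ places. By \eqref{eq:rate}, that word has slack $1/(4Rm)$ when $m$ is large. As $\log M\le mI(\rho)+O(\log m)$, Theorem~\ref{thm:upper} gives the claim.
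\end{proof}

\section{Conclusions}
With two or more loaded queues, a given slack and mixing bound, and the ability to withhold service, an MDPN can be stabilized with no model of its servers and no memory. In the worst case the backlog is then exponential in the number of server states. Up to polynomial factors overall, each bit of memory divides it by $2^{1/(R-1)}$, until a whole control rule can be stored. We have not optimized the polynomial factors. We also do not know whether the upper bound can be reached by a scheduler that must admit every class in every slot.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $L\ge1$ be an integer with
\begin{equation}\label{eq:Lcond}
S\,2^RL^{R-1}\le\zeta e^{mI(\rho')} .
\end{equation}
We show that for some $\theta$, every stationary distribution gives the event $\{\|\bm Q\|_1\ge L\}$ probability at least $\lambda/3$.

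\medskip\noindent\emph{Choice of $\theta$.} Let $\phi(a\mid\bm q,i,\omega)$ be the probability of action $a$ in state $(\bm q,i,\omega)$, and put
\[
\alpha_\theta(\bm q,\omega)=\frac1m\sum_{i=1}^m\phi(\theta_i\mid\bm q,i,\omega).
\]
If $\theta$ is uniform, the summands are independent, lie in $[0,1]$ and have mean $1/K$. So $\Prob(\alpha_\theta(\bm q,\omega)\ge\rho')\le e^{-mI(\rho')}$ by \citet[Theorem 1]{Hoeffding}. Call an integer $\ell$ \emph{exceptional} if $\alpha_\theta(\bm q,\omega)>\rho'$ for some $(\bm q,\omega)$ with $\|\bm q\|_1=\ell$. There are at most $S(2L)^R$ pairs with $\|\bm q\|_1<2L$. By \eqref{eq:Lcond}, we can fix $\theta$ with at most $\zeta L$ exceptional integers below $2L$. Set $\beta_\ell=1$ if $\ell$ is exceptional and $\beta_\ell=\rho'$ otherwise.

\medskip\noindent\emph{Flow across a level.} Take a stationary distribution. The server is in a context with probability at least $1/2$. Let $\nu$ be the distribution conditioned on this event. It is stationary for the chain watched only at context states. Each new context is drawn independently of the new queue vector and register. So under $\nu$ the context is uniform and independent of $(\bm Q,\omega)$, and given $(\bm Q,\omega)$ the correct action is played with probability $\alpha=\alpha_\theta(\bm Q,\omega)$.

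In one step of the watched chain, the total backlog falls by at most one. A fall requires the correct action and two slots without an arrival. The total rises if the action is wrong and one request arrives, or if it is correct and two requests arrive. Thus a fall has probability at most $p_-(\alpha)$ and a rise has probability at least $p_+(\alpha)$, where
\[
p_-(\alpha)=\alpha(1-\lambda)^2,\qquad p_+(\alpha)=(1-\alpha)\lambda+\alpha\lambda^2 .
\]
Here $p_-$ is increasing and $p_+$ is decreasing. Write $\nu_\ell=\nu(\|\bm Q\|_1=\ell)$. Balancing the flows between $\{\|\bm Q\|_1\le\ell\}$ and its complement gives
\[
\nu_\ell\,p_+(\beta_\ell)\le\nu_{\ell+1}\,p_-(\beta_{\ell+1}).
\]
With $u_\ell=\nu_\ell p_+(\beta_\ell)$, this reads $u_{\ell+1}\ge u_\ell\,p_+(\beta_{\ell+1})/p_-(\beta_{\ell+1})$. The ratio equals $\rho^2$ at an exceptional integer. Since $p_+(\rho)=p_-(\rho)$, it is at least $\rho/\rho'$ at any other integer. For $0\le\ell<L$, therefore,
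\[
u_{\ell+L}\ge u_\ell\,(\rho/\rho')^{(1-\zeta)L}\rho^{2\zeta L}=u_\ell .
\]
As $\lambda^2\le p_+\le\lambda$, we get $\nu_{\ell+L}\ge\lambda\nu_\ell$. Summing gives $\nu(\|\bm Q\|_1\ge L)\ge\lambda/(1+\lambda)\ge2\lambda/3$, and the claim follows.

\medskip\noindent\emph{Conclusion.} For (a), let $x=(\zeta e^{mI(\rho')}/S)^{1/(R-1)}$. If $x<4$, use the trivial bound $J\ge\lambda$. Otherwise $L=\lfloor x/4\rfloor\ge x/8$ satisfies \eqref{eq:Lcond}. If $J$ is finite, the time-averaged laws of the chain are tight. Any limit point is stationary and, by Fatou's lemma, has mean backlog at most $J$. Hence $J\ge\lambda L/3\ge\lambda x/24$.

For (b), condition \eqref{eq:Lcond} holds for every $L$. Some $\theta$ is chosen for infinitely many $L$, and this $\theta$ admits no stationary distribution. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Fix an $H$-mixing network with slack $\epsilon$ under $\pi_{k^\star}$. Put
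\[
\D_j=\{\bm q:\|\bm q\|_\infty\le w_j\},\qquad \tau_j=w_j/B,\qquad \Theta_j=w_{j+2}^4 .
\]
A slot lies in a set if its initial state does. An \emph{exit point} of a lane is the first state outside the lane after a slot in it. A \emph{free passage} is a run of free slots together with the state that follows them. Queues do not decrease in a free passage, and no queue changes by more than $B\le w_0$ in any slot.

\subsection{Geometry}\label{app:geometry}
The following facts are read off from the definitions, using $g\le M$.
\begin{itemize}
\item[(G1)] The lanes of stage $j$ and their exit points lie in $\D_{j+2}$. In these lanes every side coordinate is at least $19w_j$.
\item[(G2)] In columns and homes of stage $j$, and one slot after leaving them, every side coordinate is less than $32Mw_j$.
\item[(G3)] Slabs of stage $j$ have height at least $(\Lambda^6-1)w_j$. For $j\ge1$, columns have height at least $(\Lambda-1)w_j$.
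\item[(G4)] Let $k'<k$, and if $j=0$ let the two lanes have the same tag. Then $\xi_{k',r}\ge\xi_{k,r}+20w_j$ for some $r$.
\end{itemize}

The halos of lanes that are present together are disjoint. Within a stage, lane $k'<k$ is separated from slab $k$ by its height, and from column and home $k$ by (G4). Stage $j$ is separated from the slabs of stage $j+1$ and from all later stages by (G1) and (G3). It remains to compare stage $j$ with the columns of stage $j+1$. The axis class of each of these two stages is a side class of the other. So (G2) and (G3) separate those columns from the slabs of stage $j$ in one of the two coordinates, and from the columns and homes of stage $j$ in the other. In every case the gap exceeds twice the larger halo radius. The sets \eqref{eq:write} meet no halo.

\subsection{Regular Paths}
For a lane with index $k$ and a class $r$, define the drift at level $\ell$ by
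\[
d_\ell=\lambda_r-(1-\eta)^\ell s_r^{\pi_k},\qquad\text{so that } d_1\le d_2\le d_3 .
\]
The class is \emph{falling} in this lane if $d_2\le-2\gamma$, \emph{rising} if $d_2\ge2\gamma$, and \emph{critical} otherwise. For a critical class, $(1-\eta)^2s^{\pi_k}_r\ge\epsilon/2$, so $d_2-d_1$ and $d_3-d_2$ are both at least $\eta\epsilon/2=8\gamma$. Hence
\begin{equation}\label{eq:types}
\text{not rising}\ \Longrightarrow\ d_1\le-2\gamma,\qquad\qquad \text{not falling}\ \Longrightarrow\ d_3\ge2\gamma .
\end{equation}
For $k=k^\star$, every class has $d_3\le-\epsilon+3\eta B\le-2\gamma$.

Let $c_\ell(t)$ indicate that the first $\ell$ coins succeed in slot $t$. A \emph{$j$-window} is a run of $\tau_j$ consecutive slots.

\begin{definition}
Stage $j$ is \emph{regular} on a time interval if the following hold within that interval.
\begin{itemize}
\item[(R1)] In every $j$-window, the average of each $A_r$ is within $\gamma/2$ of $\lambda_r$. If all actions in the window are drawn from $\pi_k$, the average of each $c_\ell\sigma_r$ is within $\gamma/2$ of $(1-\eta)^\ell s_r^{\pi_k}$.
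\item[(R2)] No class is open for $\Theta_j$ consecutive slots that all lie in the body of one lane of stage $j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
If $C_0$ is large enough then, for every $i\ge0$ and every initial state, stages $i,\dots,i+5$ are all regular on $[0,w_{i+7}^7]$ with probability at least $1-w_{i+7}^{-2}$.
\end{lemma}

\begin{proof}
Fix a starting time and an index $k$, and condition on the past. Couple the server with a copy that uses $\pi_k$ for ever, so that the two agree while the real policy uses $\pi_k$. It is enough to bound probabilities for the copy.

\emph{(R1).} By \eqref{eq:dev} there is a function $\psi$ with $|\psi|\le BH$ such that
\[
c_\ell(t)\sigma_r(t)-(1-\eta)^\ell s_r^{\pi_k}+\psi(Z(t+1))-\psi(Z(t))
\]
is a martingale difference sequence, bounded by $3BH$. For $T\ge\tau_0$ we have $2BH\le\gamma T/4$. By the Azuma--Hoeffding inequality, an average over $T$ slots misses its target by more than $\gamma/2$ with probability at most
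\begin{equation}\label{eq:azuma}
2\exp\big(-\gamma^2T/(288B^2H^2)\big).
\end{equation}
The same bound holds for the arrivals.

\emph{(R2).} Fix a lane $(j,k)$ and a class $r$, and let $L=w_{j+2}$ and $T=L^3$. While the class is open in the body, its level is a non-decreasing function $\ell(q_r)$ of its own length. Extend this function to $\Z$ with the value $1$ at smaller lengths. Define
\[
\tilde q(0)=Q_r(0),\qquad \tilde q(t+1)=\tilde q(t)+A_r(t)-c_{\ell(\tilde q(t))}(t)\,\sigma_r(t),
\]
using the schedules of the copy. If the class stays open in the body for $T$ slots, then $\tilde q(T)=Q_r(T)\in[0,L]$, because an open queue has length at least $B$. We claim that $\Prob(\tilde q(T)\in[0,L])\le1/2$.

If $s_r^{\pi_k}<\epsilon/2$, then by \eqref{eq:azuma} $\tilde q$ gains at least $(\epsilon/2-\gamma)T>L$ with probability at least $1/2$.

Otherwise, call a slot \emph{useful} if $\sigma_r\ge1$ and the second and third coins succeed. The number $N$ of useful slots is at least $B^{-1}\sum_{t<T}c_3(t)\sigma_r(t)$. By \eqref{eq:azuma}, $N\ge\epsilon T/(4B)$ with probability at least $3/4$, and then $N\eta(1-\eta)\ge T/\kappa$. Condition on everything except the first coins of the useful slots. Changing one of these coins from failure to success lowers the next value of $\tilde q$ by at least one. The gap never shrinks afterwards, because the lower path has the lower level and so receives at least as much service. Hence every level set of $\tilde q(T)$ is an antichain in $\{0,1\}^N$.

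An antichain $\mathcal F$ satisfies $\sum_{\bm u\in\mathcal F}\binom{N}{\|\bm u\|_1}^{-1}\le1$ \citep{Lubell}. Its probability is therefore at most the largest point probability of the binomial law with parameters $N$ and $1-\eta$, which is at most $(N\eta(1-\eta))^{-1/2}$. The claim follows, since $(L+1)\sqrt{\kappa/T}\le1/4$.

Applying the claim to $L$ successive blocks, (R2) fails for a given lane, class and starting time with probability at most $2^{-w_{j+2}}$.

\emph{Union bound.} For $j\ge i$, each failure probability is at most $2\Gamma^{-C_0(i+1)/288}$. There are $O(RMw_{i+7}^7)$ events, and $w_{i+7}\le C_0\Gamma^{c(i+1)}$ for an absolute constant $c$. A large absolute $C_0$ gives the result.
\end{proof}

The arguments up to Appendix~\ref{app:final} are deterministic. A queue moves by at most $w_j$ in a $j$-window. So a $j$-window with a slot in lane $(j,k)$ stays in its halo, leaves the register unchanged, and uses $\pi_k$ throughout. By (R1), a class that is closed throughout a $j$-window gains at least $\gamma\tau_j$. A queue that keeps gaining or losing at rate $\gamma$ moves by more than $2w_{j+2}$ in $\Theta_j$ slots.

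\begin{lemma}\label{lem:drift}
Fix a lane of a regular stage $j$, a class $r$ and a time interval.
\begin{itemize}
\item[\textup{(Up)}] Suppose the path meets no other lane, $d_\ell\ge2\gamma$, and the class is closed or at level at least $\ell$ whenever $q_r\ge v-w$. If $q_r\ge v$ initially, then $q_r\ge v-w$ throughout, and $q_r$ gains at least $\gamma\tau_j$ in each successive $j$-window.
\item[\textup{(Down)}] Suppose all slots lie in the lane, $d_\ell\le-2\gamma$, $u\le v$, and the class is open at level at most $\ell$ whenever $u\le q_r<v+w$. If $q_r<v$ initially, then $q_r<v+w$ throughout, including in the final state. Moreover $q_r<u+w$ once $\Theta_j$ slots have passed.
\end{itemize}
\end{lemma}

\begin{proof}
For (Up), a window that starts with $q_r\ge v$ keeps $q_r\ge v-w$. It is either entirely free or uses $\pi_k$ throughout. In both cases (R1) gives a gain of at least $\gamma\tau_j$, and we repeat.

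For (Down), use induction on $t$. By (R1), the class loses at least $\gamma\tau_j$ in any window during which $u\le q_r<v+w$. Suppose $q_r(t)\ge u$ and let $t'<t$ be the last time with $q_r<u$. Then $q_r(t'+1)<u+B$. Splitting the remaining slots into windows and a remainder gives $q_r(t)<u+B+B(\tau_j-1)=u+w$. If there is no such $t'$, then $q_r(t)<v+w-\gamma\tau_j\lfloor t/\tau_j\rfloor$, which also forces $t<\Theta_j$.
\end{proof}

\begin{lemma}\label{lem:free}
Consider a free passage.
\begin{itemize}
\item[(a)] Let stage $j$ be regular and $e\ge0$. If some queue gains at least $\frac12\Lambda^{e+1}w_j$, then every queue gains more than $40M\Lambda^ew_j$.
\item[(b)] If the passage starts at an exit point of lane $(j,k')$, it does not end in the column or home of a lane $(j,k)$ with $k>k'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If the passage consists of $N$ complete $j$-windows and a remainder, every gain lies between $\gamma\tau_jN$ and $B\tau_j(N+1)$. So the smallest gain is at least $(\frac12\Lambda^{e+1}-1)w_j/\kappa$.

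(b) A side class is closed when $X_r<0$, so the exit point has $x_r\ge\xi_{k',r}-w$ for all $r$. The claim follows from (G4), unless $j=0$ and the register changes during the passage. In that case \eqref{eq:write} shows that all side coordinates have reached $40Mw$, and (G2) applies.
\end{proof}

\subsection{A Single Lane}
Fix a lane of a regular stage $j$ and drop the indices from $w,f,F,b,\Theta$. A \emph{sojourn} is a maximal run of slots in the body, within the time interval under study.

The admission rules preserve $X_r\ge-w$ and $y\ge b-w$. From the slab, the height can drop below $f-w$ only in a slot with $\max_rX_r<4w$, and the path then lands in the column. A sojourn can therefore end in just two ways:
\begin{itemize}
\item an \emph{outer exit} from the slab, with $y\ge f+2w$ or some $x_r\ge F$, and in either case $y\ge f-w$;
\item a \emph{side exit} from the column, with $y<f-w$ and $8w\le\max_rX_r<9w$.
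\end{itemize}
A side exit with $y<b+5w$ is a \emph{release}, and the state reached is a \emph{release point}. The inequality $X_r\ge8w$ is preserved in free slots and in the home. The home can be left only with $y\ge b+7w$ or some $X_r\ge11w$, so the next free passage does not end in it.

\begin{lemma}\label{lem:sojourn}
Every sojourn lasts at most $6\Theta$ slots.
\end{lemma}

\begin{proof}
Suppose the path is in the body throughout $[0,6\Theta]$. Side classes are closed when $y<b+4w$, and closed classes grow. So
\begin{equation}\label{eq:star}
y<b+4w\ \text{ cannot hold for $\Theta$ consecutive slots.}
\end{equation}
We consider the three types of axis class, using \eqref{eq:types} throughout.

\emph{Rising.} By \eqref{eq:star}, $y\ge b+4w$ at some time up to $\Theta$. Then (Up) with $\ell=2$ takes the path out of the body by time $2\Theta$.

\emph{Critical.} We have $y<f-w$ on $[0,5\Theta]$, since otherwise (Up) with $\ell=3$ takes the path out. By (R2) the axis class is closed at some time up to $\Theta$, and so $y<b$ at that time. By (Down) with $\ell=1$ and $u=v=b$, we have $y<b+w$ from then on. This contradicts \eqref{eq:star}.

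\emph{Falling.} We have $y\ge f-5w$ on $[0,4\Theta]$, since otherwise (Down) with $\ell=2$, $u=b$ and $v=f-5w$ contradicts \eqref{eq:star}. A rising side class has $X_r<4w$ on $[0,4\Theta]$, by (Up) with $\ell=2$. Any other side class is closed at some time up to $\Theta$, by (R2), and then has $X_r<0$. By (Down) with $\ell=1$ it has $X_r<w$ from then until time $4\Theta$. So the axis class is open throughout $[\Theta,4\Theta]$, contradicting (R2).
\end{proof}

A state in the slab is \emph{blocked} if the axis class is not falling, or if some side class that is not falling has $X_r\ge8w$. A \emph{descent} is a sojourn that begins in the slab and ends in a release, in a lane where every class is falling.

\begin{lemma}\label{lem:outcome}
\begin{itemize}
\item[(a)] From a blocked state until another lane is met, $y\ge f-2w$, and one fixed queue gains at least $\gamma\tau_j$ in each successive $j$-window.
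\item[(b)] Suppose the axis class is falling, and a sojourn begins in the slab and ends in a side exit. Then this exit is a release, or a side class that is not falling has $X_r\ge8w$ there.
\item[(c)] In lane $(j,k^\star)$, a sojourn that begins in the slab with $y<f$ and all $x_r<F-w$ can end only as a descent.
\item[(d)] After a descent in stage $0$, the path stays in the home of that lane while stage $0$ remains regular.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If the axis class is not falling, use (Up) with $\ell=3$ and $v=f-w$. Otherwise apply (Up) with $\ell=3$ to the side class, up to any first entry to the home. It gives $X_r\ge7w$, so the height cannot drop below $f-w$ and the home is not entered.

(b) In the slot in which the height first drops below $f-w$, all $X_r<4w$. By (Down) with $\ell=2$, each falling side class keeps $X_r<5w$ up to the first time that $y<b+4w$. So if the exit is through a falling class, that time has occurred. From then on $y<b+5w$, by (Down) with $\ell=2$, $u=b$ and $v=b+4w$.

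(c) Here (Down) applies with $\ell=3$. It gives $y<f+w$ throughout, and $x_r<F$ up to the first time that $y<b+4w$. After that time $y<b+5w$. So there is no outer exit, and (b) applies.

(d) The release point lies in the home. By (Down) with $\ell=2$, the path keeps $X_r<10w$ and $y<b+6w$.
\end{proof}

\subsection{Confinement and Progress}

\begin{proposition}[Confinement]\label{prop:confine}
Let stage $j$ be regular on an interval. Suppose that the path starts at a release point of stage $j+1$, or that $j\ge1$ and it starts in $\D_j$. Then throughout the interval it stays in $\D_{j+2}$ and meets no lane of a stage above $j$.
\end{proposition}

\begin{proof}
Write $k=k^\star$ and use the coordinates of stage $j$. Let $y'$ be the side coordinate that is the height in stages $j\pm1$. Call a lane \emph{inner} if its stage is below $j$, or if it is $(j,k')$ with $k'<k$. The initial state is free or lies in an inner lane.

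Consider a free passage whose starting point $\bm p$ is the initial state, an exit point of an inner lane, or (when $j\ge1$) a release point of lane $(j,k)$. Every such point satisfies
\[
y\le f_k-\tfrac12\Lambda^6w,\qquad x_r\le F_k-\tfrac34\Lambda^7w .
\]
Follow the passage until it ends or first has $y\ge f_k-w$. The height gains at most $M\Lambda^6w$. By Lemma~\ref{lem:free}(a) with $e=6$, no queue gains $\frac12\Lambda^7w$. So all $x_r<F_k-w$, and the passage stays in $\D_{j+2}$. This excludes the slabs of stage $j+1$ and all later stages. We exclude two further kinds of set.

\emph{Columns of stage $j+1$.} These have $y<32Mw_{j+1}$ and $y'\ge(\Lambda-1)w_{j+1}$.
\begin{itemize}
\item If $\bm p$ is an outer exit of stage $j$, then $y$ is already too large.
\item If $\bm p$ is a release point of lane $(j+1,k')$, then one of its side coordinates in that stage is too large for every column with index at least $k'$. To reach a column with smaller index, $y'$ must gain at least $(\Lambda-6)w_{j+1}$.
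\item Every other $\bm p$ has $y'\le w_{j+1}$ by (G1) and (G2), so $y'$ must gain at least $(\Lambda-2)w_{j+1}$.
\end{itemize}
In the last two cases Lemma~\ref{lem:free}(a) with $e=4$ gives $y>40Mw_{j+1}$, so the column is missed.

\emph{Columns and homes of stage $j$ with index at least $k$.}
\begin{itemize}
\item If $\bm p$ comes from a lane of stage $j$, use Lemma~\ref{lem:free}(b). A release point of lane $(j,k)$ also misses its own column, since $\max_rX_r\ge8w$.
\item If $\bm p$ is a release point of stage $j+1$ or an outer exit of stage $j-1$, then $y'>40Mw$ and (G2) applies.
\item For every other $\bm p$ we have $j\ge1$ and $y\le w$. The height must gain at least $(\Lambda-2)w$ to reach a column, and Lemma~\ref{lem:free}(a) with $e=0$ contradicts (G2).
\end{itemize}

So the passage can stop only in an inner lane or on reaching height $f_k-w$. In the second case, Lemma~\ref{lem:free}(a) shows that all $x_r>40Mw$ by the time $y\ge f_k-5w$. If $j=0$, the passage therefore visits the set \eqref{eq:write} and the register becomes $\mathrm{tag}_k$. The path enters slab $k$ with $y<f_k$ and all $x_r<F_k-w$. By Lemma~\ref{lem:outcome}(c) it can leave the body only by a descent. If $j=0$ it then stays in the home. If $j\ge1$ it starts another passage of the kind considered. Induction over the passages completes the proof.
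\end{proof}

\begin{proposition}[Progress]\label{prop:progress}
Let $0\le i\le j\le i+4$ and let stages $i,\dots,j$ be regular on an interval. Suppose that during this interval the path stays in $\D_{j+2}$, meets only lanes of these stages, and completes no descent. Then at most $240M\Theta_j$ slots of the interval lie outside homes.
\end{proposition}

\begin{proof}
Write $\Theta=\Theta_j$. A free passage lasts at most $\Theta$ slots. A \emph{visit} starts when the path first meets a lane and lasts until it meets a different lane. We bound the length of a visit and then the number of visits.

\emph{Length of a visit.} After an outer exit, the path cannot return to the same lane during the visit. After a side exit or a stay in the home, it can return to the body only through the slab, and only after at most two free passages. So after at most $8\Theta$ slots outside the home, either the visit is over or a sojourn begins in the slab.

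If the axis class is not falling, this state is blocked, and by Lemma~\ref{lem:outcome}(a) the visit ends within $\Theta$ slots. Otherwise the sojourn lasts at most $6\Theta$ slots, and we claim that any later return to the slab is blocked. A return requires a side exit. If a side class that is not falling has $X_r\ge8w$ at that exit, this persists until the return. If not, the exit is a release by Lemma~\ref{lem:outcome}(b). It does not complete a descent, so some side class is not falling. The free passage back to the slab starts below height $b+8w$, and by Lemma~\ref{lem:free}(a) that class has $X_r\ge8w$ on return. This proves the claim. A visit thus has at most $(8+6+2+1)\Theta\le20\Theta$ slots outside the home.

\emph{Number of visits.} Call a completed visit to lane $(h,k)$ \emph{high} if its last exit point has height at least $f_k-2w_h$, and \emph{low} otherwise. The last exit of a low visit is from the column or the home. Give the visit the rank
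\[
(2h+3,\,k)\ \text{ if it is high},\qquad (2h,\,-k)\ \text{ if it is low},
\]
and order ranks lexicographically. We show that ranks strictly increase.

Take consecutive completed visits to $(h',k')$ and then $(h,k)$. Let $\bm p$ be the last exit point of the first visit, and use the coordinates of stage $h$. There are three groups of cases.
\begin{enumerate}
\item Suppose $h'\ge h+2$; or the first visit is high and $h'=h+1$; or it is high, $h'=h$ and $k'>k$. Then $\bm p$ lies outside $\D_{h+2}$ or above lane $(h,k)$. A free passage from $\bm p$ cannot reach that lane, so these cases do not occur.
\item Suppose $h'\le h-2$; or the first visit is low and $h'=h-1$; or it is low, $h'=h$ and $k'>k$. Then its rank is below both possible ranks of the second visit.
\item Otherwise, $h'=h$ and $k'<k$; or the first visit is high and $h'=h-1$; or it is low and $h'=h+1$. Its rank is below $(2h+3,k)$, so it is enough to show that the second visit is high.
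\end{enumerate}
In the third group, the passage from $\bm p$ does not end in the column or home of $(h,k)$. For $h'=h$ this is Lemma~\ref{lem:free}(b). For $h'=h\pm1$, the height of $\bm p$ in stage $h'$ is a side coordinate larger than $40Mw_h$. So the passage ends in the slab. In all three cases $\bm p$ has $y\le f_k-\frac12\Lambda^6w_h$, by the spacing of the slabs, by (G1) and by (G2) respectively. By Lemma~\ref{lem:free}(a), the path enters the slab with every $X_r\ge8w_h$.

If some class is not falling, this state is blocked and the visit is high by Lemma~\ref{lem:outcome}(a). If all classes are falling, a side exit would complete a descent by Lemma~\ref{lem:outcome}(b). So the sojourn ends in an outer exit, and again the visit is high.

There are at most $10M$ ranks. Allowing for an initial free passage and an unfinished last visit, the total is at most $20\Theta(10M+2)\le240M\Theta$.
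\end{proof}

\subsection{The Mean Backlog}\label{app:final}

\subsubsection{Tail Bound.}
Let $j\ge4$ and $T_j=w_{j+3}^5$. By Lemma~\ref{lem:regular}, stages $j-4,\dots,j+1$ are regular on $[0,T_j]$ except with probability $w_{j+3}^{-2}$. We claim that on this event
\begin{align}
\bm Q(0)\in\D_{j-2}&\ \Longrightarrow\ \bm Q(t)\in\D_j\ \text{ for all }t\le T_j,\label{eq:stay}\\
\bm Q(0)\in\D_{j+1}&\ \Longrightarrow\ \bm Q(T_j)\in\D_j .\label{eq:contract}
\end{align}
The first statement is Proposition~\ref{prop:confine} at stage $j-2$. The same proposition proves the second if the path visits $\D_{j-2}$ by time $T_j$.

Suppose it does not. By (G1) it meets no lane of stage at most $j-4$, and in particular no home. By Proposition~\ref{prop:confine} it stays in $\D_{j+3}$ and meets no stage above $j+1$. Proposition~\ref{prop:progress} then gives at least six descents by time $T_j$, all in the five stages $j-3,\dots,j+1$. But Proposition~\ref{prop:confine}, applied at each release point, shows that successive descents have strictly decreasing stages. This contradiction proves \eqref{eq:contract}.

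Fix an initial state and let $u_j(t)=\Prob(\bm Q(t)\notin\D_j)$. By \eqref{eq:contract} and the Markov property,
\[
u_j(t)\le u_{j+1}(t-T_j)+w_{j+3}^{-2}\qquad(j\ge4,\ t\ge T_j).
\]
Choose $j_0\ge4$ with $\bm Q(0)\in\D_{j_0-2}$. By \eqref{eq:stay}, $u_j(t)\le w_{j+3}^{-2}$ whenever $j\ge j_0$ and $t\le T_j$. Iterate the recursion until this bound applies. For all $t\ge T_4+\dots+T_{j_0}$ and all $j\ge4$ we obtain $u_j(t)\le2w_{j+3}^{-2}$. For these $t$,
\begin{equation}\label{eq:tail}
\E\big[\|\bm Q(t)\|_\infty\,;\ \bm Q(t)\notin\D_4\big]\le\sum_{j\ge4}w_{j+1}u_j(t)\le1 .
\end{equation}

\subsubsection{Time Away from Home.}
Consider a block of $w_7^7$ slots that starts at such a time $t$. Except with probability $3w_7^{-2}$, it starts in $\D_4$ and stages $0,\dots,4$ are regular on it. On this event, Proposition~\ref{prop:confine} shows that only these stages are met and that successive descents have strictly decreasing stages. After a descent in stage $0$, the path stays in a home by Lemma~\ref{lem:outcome}(d). By Proposition~\ref{prop:progress}, at most $5(240M\Theta_4+1)\le w_7^5$ slots of the block lie outside homes.

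The long-run expected fraction of slots outside homes is therefore at most $4w_7^{-2}$. In a home, $\|\bm q\|_\infty\le31gw_0$. Together with \eqref{eq:tail}, this gives
\[
J(\phi,\N)\le R\big(31gw_0+4w_4w_7^{-2}+1\big)\le33Rgw_0 .
\]
Since $\gamma=\epsilon^2/(128B)$, we have $w_0=O(B^5H^2\epsilon^{-4}\log\Gamma)$. This proves Theorem~\ref{thm:upper}. \hfill$\square$

\end{document}
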